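\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\NR}{{\cal N}_N}

\begin{document}
\title{Lee--Yang zeros of chiral random matrix models with complex eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average characteristic polynomials of Akemann's chiral model are orthogonal
in the complex plane with respect to an elliptic Gaussian weight times
$|z|^{2a+1}$, with $a>-\frac32$. They form a Laguerre family only for
$a=\pm\frac12$. We prove that their zeros are nevertheless real, for every matrix
size $N$ and every non-Hermiticity parameter $0<\tau<1$, if and only if
$a\le\frac32$. For fixed $a>\frac32$ and large $N$, zeros leave the real axis as
$\tau$ decreases and never return. The first ones leave at weak non-Hermiticity,
at a value of $\alpha^2=N(1-\tau^2)$ that has a finite positive large-$N$ limit.
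When $\alpha\to\infty$ with $\tau$ bounded away from zero, their number grows like
$\alpha\sqrt{\log\alpha}$, with a constant that we compute. The analysis also
covers Osborn's model of QCD with massless phase-quenched flavors.
\end{abstract}

\maketitle

In Random Matrix Models (RMM) of Quantum Chromodynamics (QCD) \cite{SV} the
partition function is a polynomial in each quark mass. As in the theory of Lee and
Yang \cite{LY}, its zeros carry the information on symmetry breaking. At vanishing
chemical potential $\mu$ they are easily located. Adding one massive quark to a
chiral model with real eigenvalues gives an orthogonal polynomial on the real
line, so all zeros occur at imaginary mass. For $\mu\neq0$ the Dirac eigenvalues
are complex and this argument is lost. In the model of Stephanov \cite{Steph} the
zeros have been computed numerically, and they lie on curves in the complex mass
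plane \cite{HJV}.

Akemann \cite{A02} proposed a chiral RMM in which the same quantity is an
orthogonal polynomial in the plane. Its weight is an elliptic Gaussian times
$|z|^{2a+1}$. Here $a$ counts massless flavors and topological charge, and the
non-Hermiticity parameter $\tau$ is tied to small $\mu$ by $1-\tau^2=4\mu^2$. The
polynomials were identified in \cite{A02} as Laguerre polynomials, which would
keep all zeros on the real $z$-axis for any $\mu$. This identification is now known
to hold only in the Hermite cases $a=\pm\frac12$ \cite{PdF,AB}. In general the
Laguerre polynomials belong to the Bessel weight of Osborn \cite{Osb,A05}. One is
thus led to ask whether the true polynomials of \cite{A02} still have real zeros.

The existing results on planar polynomials with a point charge do not decide this.
For integer charges there are determinantal formulas \cite{AV}. For the circular
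Gaussian weight the zeros accumulate on curves of Szeg\H{o} type or on arcs
\cite{BBLM,LeeYang}, and with two symmetric charges they can tend to a real
interval \cite{KKL}. For the elliptic weight with a charge proportional to $N$,
the support of the eigenvalues and the free energy have been studied \cite{BYY}.
We know of no result on the exact reality of the zeros at finite $N$ in this
setting, outside the classical families.

In this letter we answer the question for all $a$. For $a\le\frac32$ the zeros are
real, although in general the polynomials are not orthogonal on the real line. For
$a>\frac32$ the non-Hermiticity acts on the zeros as the heat flow does in the work
of de Bruijn and Newman \cite{dBN}, and it defines a critical chemical potential.
We show that this critical value lies in the regime of weak non-Hermiticity
\cite{FKS}, and we count the non-real zeros at strong non-Hermiticity. We consider
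Gaussian models only, and $a$ is kept fixed in all limits.

We first define the model. It is convenient to treat the weights of \cite{A02} and
\cite{Osb} together:
\begin{gather}
{\cal Z}_N=\int\prod_{j=1}^N d^2z_j\,w(z_j)\prod_{j<l}|z_j^2-z_l^2|^2 ,
\nonumber\\
w(z)={\rm const}\cdot|z|^{2a+2}K_\nu\Big(\frac{N|z|^2}{1-\tau^2}\Big)
\exp\Big[\frac{N\tau\,(z^2+z^{*2})}{2(1-\tau^2)}\Big],
\label{weight}
\end{gather}
with $0<\tau<1$, $\nu\ge0$ and $a>\nu-2$. For $\nu=\frac12$ this is exactly the
model of \cite{A02}. For integer $\nu$ and $a=N_f+\nu$ it is Osborn's model with
topological charge $\nu$ and $N_f$ massless phase-quenched flavors. We put
\be
p=\frac{a-\nu}2,\quad r=\frac{a+\nu}2,\quad b=a+\frac12,\quad q=\tau^2,\quad
\epsilon=\frac{1-q}q,\quad t=N\epsilon ,
\ee
so that $r\ge p>-1$, and we use three rescalings of the eigenvalue,
\be
x=\frac{Nz^2}{2\tau},\qquad v=\frac x\epsilon,\qquad s=2\sqrt{Nx}=2\sqrt{tv}.
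\ee
Let $P_n(v)$ be the orthonormal polynomials of $w$, with positive leading
coefficients. The average $\langle\prod_j(z^2-z_j^2)\rangle$ is proportional to
$P_N(v)$ \cite{AV}. At $z=im$ it describes one additional quark of mass $m$, with
the phase of its determinant included. We denote by $\NR(\tau)$ the number of
zeros of $P_N$ outside $(0,\infty)$, counted with multiplicity. This is the number
of pairs $\pm z$ of non-real zeros.

At finite $N$ the answer is governed by the Lommel function
\be
\Phi(s)=\sum_{i\ge0}\frac{(-s^2/4)^i}{(p+1)_i\,(r+1)_i}\ .
\label{Phi}
\ee

\noindent{\bf Result 1.} {\it One has $\NR(\tau)=0$ for all $N$ and all $0<\tau<1$
if and only if $\Phi$ has only real zeros. The zeros of $P_N$ are then simple and
interlace strictly with those of $P_{N-1}$. For $\nu=\frac12$ the condition is
$a\le\frac32$. For integers $N_f,\nu\ge0$ it is $N_f=0$ or $(N_f,\nu)=(1,0)$.}
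\smallskip

\noindent{\bf Result 2.} {\it If $p>0$, then $\NR(\tau)$ is a non-increasing
function of $\tau$. There is a $\tau_N\in[0,1)$ such that $\NR(\tau)=0$ exactly for
$\tau\ge\tau_N$.}
\smallskip

Result 1 also settles the non-chiral elliptic weight with a point charge
$|z|^{2b}$, $b>-1$. Its even polynomials are those of $\nu=\frac12$,
$a=b-\frac12$, and its odd ones are $z$ times those of $a=b+\frac12$. They all have
only real zeros for all $\tau$ if and only if $b\le1$, that is, if the charge does
not exceed that of one eigenvalue.

The proofs start from a reduction to a discrete weight. Write
$e^vP(v)=\sum_k\hat P(k)v^k/k!$ and $\theta=v\partial_v$. The map $P\mapsto\hat P$
sends $v^j$ to the falling factorial $k^{\underline j}$, so it preserves the
degree, the leading coefficient and the value at $0$. It sends $(\theta+v)P$ to
$k\hat P(k)$, and $vP$ to $k\hat P(k-1)$. The weight (\ref{weight}) is $|e^v|^2$
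times a function of $|z|$. The angular integral is therefore diagonal in $k$, and
the radial one is
$\int_0^\infty u^{2k+a+1}K_\nu(u)du=2^{2k+a}\Gamma(k+p+1)\Gamma(k+r+1)$. With a
suitable constant in eq.~(\ref{weight}) we obtain
\be
\int d^2z\,w(z)|P(v)|^2=\sum_{k\ge0}\omega_k|\hat P(k)|^2,\qquad
\omega_k=\frac{(p+1)_k(r+1)_k}{k!^2}\,q^k .
\label{iso}
\ee
We write $(\cdot,\cdot)$ for the scalar product on the right. The $Q_n=\hat P_n$
are its orthonormal polynomials. They were studied by Filipuk and Van Assche
\cite{FVA}, and the summation by parts and the Toda flow used below are standard
in that context. Their three-term recurrence becomes
\be
(\theta+v)P_n=c_{n+1}P_{n+1}+d_nP_n+c_nP_{n-1},\qquad c_n>0\ \ (n\ge1).
\label{rec}
\ee
With $g(k)=1/(k+1)$ we define
\be
\rho_n=P_n(0),\quad g_n=(g,Q_n),\quad S_n=\sum_{m<n}\rho_mP_m,\quad
F_n=S_n(0),\quad G_n=\Big\|g-\sum_{m<n}g_mQ_m\Big\|^2 .
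\ee
The zeros of $Q_n$ are positive, so $\rho_n$ and $Q_n(-1)$ have the sign $(-1)^n$.
So does $g_n$, because $Q_n(-1)g_n=(g,Q_n^2)$ by orthogonality.

Next we use $(k+1)\omega_{k+1}=q\omega_k[k+1+a+pr\,g(k)]$. The bracket times
$Q_m(k+1)$ equals $(k+m+1+a)Q_m(k)+pr\rho_mg(k)$, up to a polynomial of degree
less than $m$. If a sequence $f$ of polynomial growth is orthogonal to all such
polynomials, it follows that
\be
\sum_{k\ge1}\omega_k\,kf(k-1)Q_m(k)=q\big(f,(k+m+1+a)Q_m\big)+qpr\rho_m(f,g).
\label{shift}
\ee
The choice $f=Q_n$, $m\le n$, together with the leading coefficient gives
\be
vP_n=c_{n+1}P_{n+1}+q(d_n+n+1+a)P_n+qc_nP_{n-1}+qpr\,g_nS_{n+1}.
\label{hess}
\ee
For $pr\ne0$ the right hand side contains $P_0$ for every $n\ge2$. There is then no
recurrence of bounded length, and no orthogonality measure on the real line. We
also choose $m=N$ and $f=g-\sum_{n<N}g_nQ_n$. The left hand side of
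eq.~(\ref{shift}) is then $-\rho_N-c_Ng_{N-1}$, while
$(f,kQ_N)=-g_N-c_Ng_{N-1}$ and $(f,g)=G_N$. Hence
\be
(1-q)c_Ng_{N-1}+q(N+a)g_N=-\rho_N(1+qprG_N).
\label{gid}
\ee

These relations close on the three polynomials $y=P_N/\rho_N$,
$\tilde y=P_{N-1}/\rho_{N-1}$ and $h=S_N/F_N$, all equal to $1$ at the origin. Put
\be
\delta=qprF_N\frac{g_N}{\rho_N},\qquad
\tilde\delta=prF_N\frac{g_{N-1}}{\rho_{N-1}},\qquad
\lambda=\frac{\rho_N^2}{(1-q)F_N}>0 .
\ee
Both $\delta$ and $\tilde\delta$ have the sign of $pr$. We subtract
eq.~(\ref{hess}) from eq.~(\ref{rec}) at $n=N$, subtract it from $q$ times
eq.~(\ref{rec}) at $n=N-1$, and sum eq.~(\ref{rec}) against $\rho_n$ over $n<N$.
This yields
\be
\begin{aligned}
\theta y&=Ny-(N-\delta)\tilde y-\delta h,\\
\theta\tilde y&=(x-N-a)\tilde y+(N+a+\tilde\delta)y-\tilde\delta h,\\
\theta h&=-vh+\lambda(N-\delta)(\tilde y-y).
\end{aligned}
\label{sys}
\ee
The term $Ny$ is fixed by the leading power, and by setting $v=0$ we have identified
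\be
N-\delta=(1-q)c_N|\rho_{N-1}/\rho_N|,\qquad
N+a+\tilde\delta=\epsilon c_N|\rho_N/\rho_{N-1}| .
\label{ratios}
\ee
Eq.~(\ref{gid}) now takes the form
\be
\gamma\equiv(N-\delta)\tilde\delta-(N+a)\delta=prF_N(1+qprG_N).
\label{gamma}
\ee
In terms of $Y=Ny-(N-\delta)\tilde y$ the system reads
\be
\theta y=Y-\delta h,\qquad
\theta Y=(x-a)Y-(Nx+\gamma)y+(\gamma+a\delta)h,\qquad
\theta h=-vh+\lambda(\delta y-Y).
\label{sysY}
\ee
It is linear and regular for $v>0$, so its three components never vanish together
there. As a check, for $pr=0$ it reduces to Laguerre's equation. Then $y$ equals
$\ell_N(x)\equiv L_N^a(x)/L_N^a(0)$, in agreement with \cite{PdF,Osb}.

We also need the dependence on $\tau$. Differentiating the orthogonality relations
of the $Q_n$ gives
\be
q\partial_qP_n=-c_nP_{n-1}-\tfrac12d_nP_n\qquad\mbox{at fixed }v .
\label{toda}
\ee
By eq.~(\ref{ratios}) this means $q(1-q)\partial_qy=\delta y-Y$, or equivalently
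\be
t\,\partial_ty=\delta\,(h-y)\qquad\mbox{at fixed $x$ and $N$}.
\label{flow}
\ee
Both ends of this flow are explicit. For $q\to1$ and $a>-1$ the scalar products of
the $x^i$ are Riemann sums for the weight $x^ae^{-x}$, so $y\to\ell_N$. For
$q\to0$ the scalar product of $x^i$ and $v^j$ tends to
$(p+1)_i(r+1)_i\,i^{\underline j}/i!$. The resulting $N$ conditions $j<N$ are
independent, and they are solved by an $N$-th difference. Thus
\be
y\ \to\ T_N(x)=\sum_{i=0}^N\binom Ni\frac{i!\,(-x)^i}{(p+1)_i(r+1)_i},\qquad
\big[(\theta+p)(\theta+r)+x(N-\theta)\big]T_N=pr .
\label{jensen}
\ee
The $T_N$ are the Jensen polynomials of $\Phi$ in the variable $s^2/4$, and
$T_N(s^2/4N)\to\Phi(s)$ locally uniformly.

We can now prove Result 1. If $\NR$ always vanishes, the $T_N$ have only positive
zeros, and $\Phi$ has only real zeros by Hurwitz's theorem. Conversely, let $\Phi$
have only real zeros. The Laguerre case is classical, so we assume $pr\ne0$. As a
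function of $s^2$, $\Phi$ has order $\frac12$ and is therefore a limit of
polynomials with positive zeros. The Jensen polynomials of such a function have
only real zeros \cite{PS}, and these are positive because the coefficients
alternate. The reversed polynomials $T_N^*(u)=u^NT_N(1/u)$ obey
$(T^*_{N+1})'=(N+1)T_N^*$. By Rolle's theorem a multiple zero of $T_N$ would be at
least a triple zero of $T_{N+1}$ (compare \cite{CW}), which the differential
equation in (\ref{jensen}) excludes. So the zeros of $T_N$ and $T_{N-1}$ are simple
and interlace strictly.

For $N\ge2$ and small $q$ the zeros of $y$ and $\tilde y$ therefore satisfy
$0<v_1<\tilde v_1<v_2<\dots<v_N$. Suppose that this fails for the first time at
$q_1<1$. There the inequalities hold weakly, and $y$ and $\tilde y$ have a common
zero $\tilde v_j>0$. At this point $h\ne0$, and eq.~(\ref{sys}) gives
$\theta y=-\delta h$ and $\theta\tilde y=-\tilde\delta h$. Both zeros are thus
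simple, with slopes of equal sign. The slope at the $i$-th zero of either
polynomial has the sign $(-1)^i$, so $\tilde v_j$ coincides with $v_j$ and not
with $v_{j+1}$. By eq.~(\ref{toda}), and by eq.~(\ref{rec}) with $n=N-1$,
\be
q\frac{dv_j}{dq}=\frac{c_NP_{N-1}}{P_N'}=0,\qquad
q\frac{d\tilde v_j}{dq}=\frac{c_{N-1}P_{N-2}}{P_{N-1}'}=\tilde v_j>0 .
\ee
Hence $\tilde v_j<v_j$ just before $q_1$, a contradiction. This proves the criterion.

To evaluate it we use P\'olya's theorem \cite{Pol}: if $f$ is positive,
non-decreasing and integrable on $(0,1)$, then $\int_0^1f(u)\sin(su)\,du$ has only
real zeros. For $\nu=\frac12$ we have $\Phi=\Phi_b\equiv\sum_i(-s^2)^i/(b+1)_{2i}$.
Termwise calculation shows
\be
s\Phi_b=b(b-1)\int_0^1(1-u)^{b-2}\sin(su)\,du\quad(b>1),\qquad
b\,\Phi_{b-1}=(b+s\partial_s)\Phi_b\quad(b>0).
\ee
The first formula covers $1<b\le2$. The second extends the conclusion to
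$-1<b\le2$, because by Rolle's theorem $b+s\partial_s$ preserves even polynomials
with only real zeros, and hence their limits. For $(N_f,\nu)=(1,0)$ P\'olya's
theorem applies to $s\Phi=\int_0^1(1-u^2)^{-1/2}\sin(su)\,du$, and $N_f=0$ is the
Laguerre case. All remaining cases have $p>0$ and $b>2$. For $s\to+\infty$ and
$2J>b$ one has \cite{DLMF}
\be
\Phi(s)=As^{-b}\Big[\cos\Big(s-\frac{\pi b}2\Big)+O(s^{-1})\Big]
-\sum_{j=1}^J(-p)_j(-r)_j\Big(-\frac4{s^2}\Big)^j,\qquad
A=\frac{2^b\Gamma(p+1)\Gamma(r+1)}{\sqrt\pi},
\label{lommel}
\ee
and this expansion may be differentiated. For $b>2$ the term $4pr/s^2$ dominates.
Only finitely many of the infinitely many zeros of $\Phi$ are then real, which
completes the proof of Result 1.

For Result 2 let $p>0$, so that $\delta>0$ and, by eq.~(\ref{gamma}), $\gamma>0$.
At a multiple positive zero of $y$ we have $Y=\delta h$ and hence $h\neq0$.
Eqs.~(\ref{sysY}) and (\ref{flow}) give
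\be
\theta^2y=\big[\gamma+\delta(x+v)+\lambda\delta^2\big]h,\qquad
t\,\partial_ty=\delta h .
\label{double}
\ee
These two quantities have the same sign. The zero is therefore exactly double. It
splits into two real zeros when $t$ decreases and into a complex conjugate pair
when $t$ increases. Simple real zeros stay real, and no zero passes through $0$ or
$\infty$. Thus $\NR$ can only decrease with increasing $\tau$, and it is continuous
from the right. It vanishes near $\tau=1$ because $y\to\ell_N$. This proves Result 2.

We now pass to large $N$. From here on $p>0$, $a>\frac32$ and $q\ge q_0>0$. The
positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, are
independent of $N$ and $q$. Both large-$N$ limits rest on the following bounds,
valid for all $N\ge1$:
\be
\begin{gathered}
c\min(t^{a+1},t^{-1})\le\delta\le C\min(t,t^{-1}),\qquad
c\min(t^{a+1},1)\le\gamma\le C,\\
\lambda t+(1-F_N)+|\gamma-pr|\le Ce^{-ct}.
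\end{gathered}
\label{bounds}
\ee

To derive them we compare with the Meixner weight
$\omega^{(a)}_k=(a+1)_kq^k/k!$. Its orthonormal polynomials are
$\pm(B^{(a)}_n)^{1/2}\,{}_2F_1(-n,-k;a+1;-\epsilon)$, where the numbers
$B_n^{(a)}=(1-q)^{a+1}\omega^{(a)}_n$ add up to $1$. Let
$F^{(a)}_n=\sum_{m<n}B^{(a)}_m$. For any $a>-1$ and $N\ge1$,
\be
B^{(a)}_N\asymp\epsilon\,t^aq^N,\qquad F^{(a)}_N\asymp\min(t^{a+1},1),\qquad
1-F_N^{(a)}\le Ct^aq^N\ \ (t\ge\tfrac12),\qquad e^{-t}\le q^N\le e^{-q_0t}.
\ee
The ratio $\chi_k=\omega_k/\omega_k^{(a)}=\prod_{j=1}^k[1+pr/(j(j+a))]$ does not
depend on $q$ and lies in $[1,C]$. Now $1/F_n-1$ is the minimum of
$\sum_{k\ge1}\omega_kQ(k)^2$ over polynomials of degree less than $n$ with
$Q(0)=1$. Similarly $G_n$ is the minimum of
$\sum_{k\ge1}\omega_{k-1}k^{-2}Q(k)^2$ over those of degree at most $n$, and
$\omega_{k-1}k^{-2}\le C\omega_k^{(a-2)}$. Consequently
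\be
F_n\asymp F_n^{(a)},\qquad 0\le1-F_n\le C(1-F_n^{(a)}),\qquad
G_n\le C\big(1/F^{(a-2)}_{n+1}-1\big).
\label{compare}
\ee
By eq.~(\ref{ratios}) we have $\rho_n^2/\rho_{n-1}^2>q(n+a)/n$, so
$\rho_n^2/B_n^{(a)}$ increases with $n$. It starts at $F_1/F_1^{(a)}$ and is at
most $(1-F_n)/(1-F_n^{(a)})$. Hence $\rho_n^2\asymp B_n^{(a)}$. Together with
eq.~(\ref{gamma}) this gives all the bounds except those on $\delta$.

For these put $\kappa_n=g_n/\rho_n>0$. Eq.~(\ref{gamma}) implies
$\kappa_{n-1}\ge q\kappa_n+1/n$. Iterating it we find
$\kappa_N\ge\sum_{j\ge0}q^j/(N+1+j)\ge c\min(1,t^{-1})$. It also shows that
$\kappa_n\ge\kappa_N/e$ for $N-L\le n\le N$, where
$L=\lfloor\min(N/2,1/\epsilon)\rfloor$. Therefore
\be
G_{N-L}\ge\sum_{n=N-L}^N\kappa_n^2\rho_n^2\ge c\,\kappa_N^2\min(t,1)\,t^aq^N .
\ee
By eq.~(\ref{compare}) the left hand side is $O(t^{1-a})$ for $t\le1$ and
$O(t^{a-2}q^N)$ for $t\ge1$. So $\kappa_N$ is $O(t^{-a})$ and $O(t^{-1})$
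respectively, and $\delta=qprF_N\kappa_N$ obeys eq.~(\ref{bounds}).

Away from the origin we use an amplitude and a phase. Let
\be
u=s^by=R\sin\varphi,\qquad U=s^{b-1}(2Y+by)=R\cos\varphi,\qquad H=s^{b+1}h .
\ee
With a prime for $d/ds$, eq.~(\ref{sysY}) becomes
\be
\begin{aligned}
u'&=U-\frac{2\delta}{s^2}H,\\
U'&=\frac s{2N}U-\Big(1+\frac b{2N}-\frac{b^2-b-4\gamma}{s^2}\Big)u
+\frac{4\gamma+(2a-1)\delta}{s^3}H,\\
H'&=\frac{b+1-2v}sH-\lambda sU+\lambda(2\delta+b)u .
\end{aligned}
\label{uUH}
\ee
Fix a constant $\Lambda\ge\max(1,8\lambda t)$, as eq.~(\ref{bounds}) allows. In the
cone $|H|\le\Lambda R$ we have $R>0$ and, for $s\ge1$,
\be
\varphi'=1-\frac s{4N}\sin2\varphi+\frac b{2N}\sin^2\varphi+O(s^{-2}),\qquad
\frac{R'}R=\frac s{2N}\cos^2\varphi-\frac b{4N}\sin2\varphi+O(s^{-2}).
\label{prufer}
\ee
Completing the square in $\cos\varphi$ shows $R'/R\ge-C/s$. On the other hand
$\lambda s=4\lambda tv/s$, so for $s\ge2\delta+b$,
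\be
|H|'\le\frac{b+1-v}s\,|H|\qquad\mbox{wherever }|H|\ge\Lambda R .
\label{decay}
\ee
On the boundary of the cone both estimates apply. Once $s$ and $v$ exceed a
constant, the solution therefore cannot leave the cone as $s$ increases.

We first take the limit of weak non-Hermiticity, in which $\alpha^2=N(1-\tau^2)=qt$
stays bounded as $N\to\infty$.
\smallskip

\noindent{\bf Result 3.} {\it If $p>0$ and $a>\frac32$, the limit
\be
\alpha_c^2=\lim_{N\to\infty}N(1-\tau_N^2)
\ee
exists and satisfies $0<\alpha_c^2<\infty$.}
\smallskip

\noindent With the identification of \cite{A02}, zeros first leave the imaginary
mass axis at $4N\mu^2=\alpha_c^2$.

We begin the proof by showing that $y$ and $h$ have limits. Write $y_n=P_n/\rho_n$.
Eq.~(\ref{flow}) holds for each $n\le N$, with $\delta\le CN\epsilon$ and with $h$ a
convex combination of $y_0,\dots,y_{n-1}$. At $\epsilon=0$ we have
$|\ell_n(x)|\le e^{|s|}$. Gronwall's inequality for $\max_{n\le N}|y_n(x)|$ gives,
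for complex $s$,
\be
|y_n|,\ |h|\le e^{Ct+|s|},\qquad |y-\ell_N|\le Ct\,e^{Ct+|s|}.
\label{type}
\ee
In particular $y\to\Gamma(a+1)(2/s)^aJ_a(s)$ if $N\to\infty$ and $t\to0$.

Let now $t$ tend to a positive limit. Denote by $\Pi$ and $\Pi^0$ the orthogonal
projections of $l^2$ onto the polynomials of degree less than $N$, multiplied by
$\omega_k^{1/2}$ and $(\omega_k^{(a)})^{1/2}$ respectively. By the explicit form of
the Meixner polynomials, $\Pi^0_{kl}$ is a Riemann sum converging to
$\int_0^t\psi_k\psi_l$, where the $\psi_k$ are the orthonormal Laguerre functions of
index $a$. This is the discrete Laguerre limit of \cite{BO}. The limiting matrix is
a projection, so the convergence is strong. Then
\be
\Pi=\chi^{1/2}\Pi^0\big[1+\Pi^0(\chi-1)\Pi^0\big]^{-1}\Pi^0\chi^{1/2}
\ee
converges strongly as well, and each coefficient
$\hat S_N(k)=\omega_k^{-1/2}\Pi_{k0}$ has a limit. By eq.~(\ref{type}), $S_N$ and
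$h$ converge locally uniformly. Moreover
$(N-\delta)(\tilde y-y)=\delta(y-h)-\theta y$ is locally bounded. For
$N'=\lfloor(1+\eta)N\rfloor$ at the same $q$ this implies
\be
y=\frac{S_{N'}-S_N}{F_{N'}-F_N}+O(\eta).
\ee
The quotient converges for each fixed $\eta\in(0,1)$, so $y$ converges too. The
limits $y^t$ and $h^t$ depend only on the limiting value of $t$. The convergence is
therefore locally uniform in $s$ and $t>0$ jointly, and the limits are continuous.

Let $t_N$ be the value of $t$ at $\tau_N$. Result 4 below, whose proof is
independent of Result 3, shows that $t_N\le t_{\max}<\infty$ for large $N$. At
$t_N$ the polynomial $y$ has a double zero $s_N>0$, since otherwise all zeros would
stay real for slightly larger $t$.

The $s_N$ are bounded. Indeed, $|H|/R=s_N^2/(2\delta)$ at $s_N$. If $s_N\to\infty$
along a subsequence, the solution is outside the cone at $s_N$, and hence on all of
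$[s_0,s_N]$ for a constant $s_0$. Eqs.~(\ref{decay}) and (\ref{type}) then give
$|u|\le|H|\le Cs^{b+1}\exp(-s^2/8t_{\max})$ on this interval. A subsequential limit
of $y$ would be an even entire function of exponential type, equal to $1$ at the
origin, with Gaussian decay on the real axis. This is impossible, as its Fourier
transform would be entire and compactly supported.

Now take a subsequence along which $t_N\to t_c\equiv\liminf t_N$ and $s_N\to s_c$.
The limit of $y$ has a multiple zero at $s_c>0$. The positive zeros of $J_a$ are
simple, so $t_c>0$. By eq.~(\ref{bounds}) we may assume that $\gamma$, $\delta$ and
$\lambda$ converge, the first two to positive limits. Eq.~(\ref{sysY}) passes to
the limit. As in eq.~(\ref{double}), $h^{t_c}(s_c)$ and $(y^{t_c})''(s_c)$ are
nonzero and have the same sign, say positive.

By eqs.~(\ref{flow}) and (\ref{bounds}) we then have $\partial_ty\ge c$ in a real
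neighborhood of $(s_c,t_c)$, for all large $N$ and not only along the subsequence.
For $t$ slightly above $t_c$ the function $y^t$ is thus positive on a fixed real
neighborhood of $s_c$, and its two zeros near $s_c$ are not real. By Hurwitz's
theorem $\NR>0$ at this $t$ for all large $N$. Hence $\limsup t_N\le t_c$, which
proves Result 3 with $\alpha_c^2=t_c$.

Finally we consider strong non-Hermiticity. The following statement includes fixed
$\tau$ as well as all intermediate scalings.
\smallskip

\noindent{\bf Result 4.} {\it Let $p>0$ and $a>\frac32$. If
$\alpha^2=N(1-\tau^2)\to\infty$ with $\tau$ bounded away from $0$, then}
\be
\NR(\tau)=\frac2\pi\left[\Big(a-\frac32\Big)
\frac{\alpha^2\log\alpha^2}{1+\tau^2}\right]^{1/2}\big(1+o(1)\big).
\label{count}
\ee

Put $s_*=2[(b-2)\,t\log t/(2+\epsilon)]^{1/2}$, so that the claim is
$\NR\sim s_*/\pi$ as $t\to\infty$. We will count the real zeros and find that those
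with $s<s_*$ are missing. Let $s_1$ be the point where $v=(b+1)\log t$. Note that
$s_1=O(\sqrt{N\log N})$.

The polynomial $\hat S_N$ is the projection of the indicator of $k=0$, and the
squared error is $1-F_N$. Since $\omega_k\ge q^k$, we get
$|e^vS_N-1|\le e^{|v|/\tau}(1-F_N)^{1/2}$. By eq.~(\ref{bounds}),
$h-e^{-v}$ and its derivative are $O(e^{-ct})$ for $|s|\le s_1$. Eliminating $Y$
from eq.~(\ref{sysY}) we obtain in this region
\be
\Big({\cal D}+\frac{s^2}4\Big)y=f+O(e^{-ct}),\qquad
{\cal D}=\theta^2+(a-x)\theta+\gamma,\qquad f=[\gamma+\delta(x+v)]e^{-v}.
\label{forced}
\ee
For bounded complex $s$ the right hand side tends to $pr$. If
$y=\sum_i\beta_i(s^2/4)^i$, the coefficients of the left hand side are
$(i^2+ai+\gamma)\beta_i+(1-\frac{i-1}N)\beta_{i-1}$. Since $\beta_0=1$ and
$\gamma\to pr$, it follows that $y\to\Phi$ locally uniformly.

We split $y=y_f+y_o$ into a forced and an oscillating part, where
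\be
y_f=\sum_{j=0}^{J-1}\Big(-\frac4{s^2}{\cal D}\Big)^j\frac{4f}{s^2},
\qquad 2J>b+2 .
\ee
The $j$-th term is $s^{-2j-2}e^{-v}$ times a polynomial in $v$ with bounded
coefficients. Fix a large $s_0$, and then take $t$ large. On $[s_0,s_1]$ we have
\be
s^by_f\asymp s^{b-2}e^{-v},\qquad ({\cal D}+s^2/4)y_o=O(s^{-2J}).
\ee
At fixed $s$ the function $y_f$ tends to the algebraic part of eq.~(\ref{lommel}).
Write $s^by_o=R_o\sin\varphi_o$ and $(s^by_o)'=R_o\cos\varphi_o$. Then $R_o(s_0)$
lies between $A/2$ and $2A$.

This pair satisfies the first two lines of eq.~(\ref{uUH}), with the terms in $H$
replaced by $0$ and $O(s^{-4})$. So eq.~(\ref{prufer}) applies to it as long as
$R_o\ge A/4$, and it gives
\be
\varphi_o'=1+O(s/N+s^{-2}),\qquad
\Big(\log R_o-\frac x2\Big)'=\frac s{4N}\cos2\varphi_o+O(N^{-1}+s^{-2}).
\label{osc}
\ee
After an integration by parts the oscillating term contributes
$O(s_1/N+s_1^3/N^2)=o(1)$. Thus $R_o$ stays above $A/4$, and $R_o\asymp e^{x/2}$ on
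$[s_0,s_1]$ with constants independent of $s_0$. The ratio of the forced part to the
oscillating amplitude is therefore comparable to
\be
E(s)=s^{b-2}e^{-(1+\epsilon/2)v}.
\label{ratio}
\ee

Fix a small $\eta>0$. The function $\log E$ is concave. It is large at $s_0$, and
it tends to $+\infty$ at $(1-\eta)s_*$ and to $-\infty$ at $(1+\eta)s_*$. Hence $y$
has no zeros in $[s_0,(1-\eta)s_*]$, and it has $O(1)$ zeros in $[0,s_0]$.

Beyond $(1-\eta)s_*$ the first two derivatives of $s^by_f$ are $o(s^by_f)$. Within
unit distance of a zero of $y$ we have $s^by_f=O(R_o)$, and so
$u'=R_o(\cos\varphi_o+o(1))$ and $u''=-R_o(\sin\varphi_o+o(1))$. By Rolle's theorem
an interval of length $\frac12$ contains at most two zeros. The window
$|s-s_*|\le\eta s_*$ thus contains $O(\eta s_*)$ of them.

On $[(1+\eta)s_*,s_1]$ we have $E=o(1)$, and there is one simple zero for each
multiple of $\pi$ crossed by $\varphi_o$. At $s_1$ we have $H=o(1)$ and $R\sim R_o$.
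The full solution is then in the cone, where it remains. From there on its zeros
are the crossings of multiples of $\pi$ by $\varphi$, all of them upward. Let
$s_2=\max(s_1,2\sqrt N)$. By eqs.~(\ref{prufer}) and (\ref{osc}) the number of
zeros in $[(1+\eta)s_*,s_2]$ is $[s_2-(1+\eta)s_*]/\pi+O(\log t)$.

For $s\ge s_2$ we use the variable $\sigma=\sqrt x\ge1$, in which
\be
\frac{d\varphi}{d\sigma}=2\sqrt N-\sigma\sin2\varphi+O(N^{-1/2}).
\ee
The phase of the Laguerre polynomial $\ell_n$ obeys the same equations with $n$ in
place of $N$. For a large constant $M$ the right hand side for $y$ lies between
those for $\ell_{N-M}$ and $\ell_{N+M}$. All three phases are defined modulo $\pi$.
By the comparison theorem for first order equations, the numbers of zeros beyond
$s_2$ are ordered in the same way, up to $O(1)$. Now $\ell_{N\pm M}$ has $N\pm M$
positive zeros, and by eq.~(\ref{prufer}) the number of them below $s_2$ is
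$s_2/\pi+O(\log t)$. Adding up all ranges, $y$ has
$N-s_*/\pi+O(\eta s_*+\log t)$ positive zeros. Letting $\eta\to0$ proves Result 4.

The case $p=1$ offers an independent check. There the Christoffel formula \cite{AV}
makes $xy$ proportional to the difference of a Laguerre polynomial of index $\nu$
and the corresponding kernel at the origin, both normalized to $1$ at $x=0$. These
have sizes $s^{-\nu-1/2}e^{x/2}$ and $e^{-v}$. Since $\nu+\frac12=b-2$, their ratio
reproduces eq.~(\ref{ratio}).

To summarize, the real zeros predicted by the Laguerre polynomials of \cite{A02}
survive in the exact solution of that model, for all $N$ and $\tau$, precisely when
$a\le\frac32$. For $a=N_f+\nu$ this means at most one massless flavor or zero mode.
For larger $a$ the property is lost irreversibly at a critical value of $N\mu^2$.
At fixed $\tau$ a gap of width of order $\sqrt{\log N/N}$ opens on the real
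$z$-axis, containing only a bounded number of zeros, and the number of non-real
zeros is of order $\sqrt{N\log N}$. We have not determined the value of $\alpha_c$
or the positions of the non-real zeros, and we do not know whether the threshold
$a=\frac32$ persists for non-Gaussian weights.

\end{document}
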